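# A Short Proof of the Sharp Sensitivity Bounds for the Test-Negative Design

Claude

*Autonomous unpublished manuscript*

## Abstract

Test-negative studies estimate vaccine effectiveness from an odds ratio among tested patients, which unmeasured confounding can bias. Kundu, Ding, Wang and Li obtained sharp bounds on the causal odds ratio when both the prevalence and the strength of such confounding are limited. We give a short, self-contained proof of their theorem. The odds ratio of a table is a monotone function of three numbers: its diagonal sum, its smaller diagonal entry and its smaller off-diagonal entry. One inequality bounds all three, and one table attains the three bounds together. This yields a single formula for the sharp bound, which we show equals the original two-branch expression. The argument applies directly to categorical exposures and outcomes and to a general confounder. We also recover the bounds for unrestricted confounding strength and for restricted effect heterogeneity.

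## 1. Introduction

A test-negative study enrolls patients who seek testing for a disease and compares vaccination between those who test positive and those who test negative (Jackson and Nelson 2013). Every participant has sought care, so one hopes that health-care-seeking behavior no longer confounds the comparison. If the confounder is indeed constant among participants, the observed odds ratio is causal, as in other forms of outcome-dependent sampling (Cornfield 1951; Didelez et al. 2010).

Kundu, Ding, Wang and Li (2024), henceforth KDWL, quantified what happens when this control is incomplete. They let a fraction at most $\delta$ of the participants have other values of the confounder, and let the exposure–outcome probabilities of those participants differ by a factor at most $\Gamma$. Their central result, Theorem 3, gives the sharp bounds on the causal odds ratio in closed form. Its proof uses five lemmas and a feasibility check. The optimization step first moves mass to a face of the feasible set and then treats three cases. Further arguments handle unrestricted $\Gamma$ and a general confounder. We know of no other proof.

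In this paper, we prove the theorem in its general form from two short lemmas. The main simplification is that no search for the minimizer is needed. We bound three summaries of the unknown table separately and write down a table that meets all three bounds. The causal part also becomes shorter. A single expectation handles every confounder distribution, and sharpness needs only a population in which everyone is tested. The same two lemmas give all six theorems in the main text of KDWL.

Several ingredients come from earlier work. The reduction to a mixture of two tables, and its realization by conditionally independent potential outcomes, follow KDWL. The function $f$ used below is the familiar envelope of a distribution function under a bounded density ratio. It arises in the marginal sensitivity model of Tan (2006); see Dorn and Guo (2023), Frauen et al. (2023, Theorem 1) and, in the present form, Wang (2026, Lemmas 3 and 4). Taking increments along an ordering goes back to Shapley (1971); see also de Campos et al. (1994) on probability intervals. Without $\Gamma$, the mixture is the contamination model of Horowitz and Manski (1995). Our contribution is to show that this envelope, with a suitable order of the cells and one averaging step, also solves the nonlinear odds ratio problem. None of the cited results is assumed in our proofs.

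Section 2 sets up the model, Section 3 states the main theorem, and Section 4 gives two variants. Section 5 concludes. All proofs are in the supplementary material that follows the references.

## 2. Framework, notation, and assumptions

### 2.1. Potential outcomes and the causal odds ratio

We work within one stratum of the observed covariates and omit it from the notation. The exposure is $Z\in\{0,\dots,I\}$, the potential outcomes are $Y(z)\in\{0,\dots,J\}$, and the outcome is $Y=Y(Z)$, where $I,J\ge1$. The unmeasured confounder $U$ takes values in an arbitrary set, two of whose elements are labeled $0$ and $1$.

We compare exposure levels $0,1$ and outcome levels $0,1$. For an array $p=(p_{zy})_{z,y\in\{0,1\}}$, write
$$\mathrm{OR}(p)=\frac{p_{11}p_{00}}{p_{10}p_{01}}.$$
The causal odds ratio at level $u$ is $\mathrm{COR}_u=\mathrm{OR}(\mu^u)$, where $\mu^u_{zy}=\mathbb P(Y(z)=y\mid U=u)$. The target is $\mathrm{COR}_0$.

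### 2.2. The design and the sensitivity model

Let $T$ indicate inclusion in the study. The data identify the law of $(Z,Y)$ given $T=1$. Put $\tilde T=T\cdot\mathbf 1(Z\le1,\,Y\le1)$, which equals $T$ when exposure and outcome are binary.

A *table* is a probability distribution on the four cells $\{0,1\}^2$. Inequalities between arrays are read cell by cell. The observed table $\pi$ and the hidden tables $p^u$ are
$$\pi_{zy}=\mathbb P(Z=z,Y=y\mid\tilde T=1),\qquad p^u_{zy}=\mathbb P(Z=z,Y=y\mid U=u,\tilde T=1).$$
As in KDWL, all entries of $\pi$ are positive. Their assumptions are as follows, with $0\le\delta\le1$ and $1\le\Gamma<\infty$.

**Assumption 1.** $Z\perp Y(z)\mid U$ for every $z$, and $Z\perp T\mid Y,U$.

**Assumption 2.** $\mathbb P(U\ne0\mid\tilde T=1)\le\delta$.

**Assumption 3.** $p^0/\Gamma\le p^u\le\Gamma p^0$ for every $u$.

A valid bound is *sharp* if it is attained by a model that satisfies the stated assumptions and reproduces the whole law of $(Z,Y)$ given $T=1$.

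**Remark 1.** Like KDWL, we regard the conditional laws given $U=u$ as part of the model, even at levels of probability zero. Our extremal models for Theorem 1 have $\mathbb P(U=0)=1-\delta$, so the convention affects $\mathrm{COR}_0$ only when $\delta=1$. If one requires $\mathbb P(U=0)>0$, the bounds for $\delta=1$ are approached as $\delta\uparrow1$, because formula (3) below is continuous in $\delta$.

## 3. Sharp bounds for the combined sensitivity analysis

Define
$$a=\frac1{1-\delta+\delta\Gamma},\qquad b=\frac1{1-\delta+\delta/\Gamma},$$
so that $0<a\le1\le b$. Let
$$\mathcal P=\{\text{tables }p:\ a\pi\le p\le b\pi\},\qquad f(t)=\max\{at,\ 1-b(1-t)\}.\tag{1}$$
The bound depends on the three numbers
$$
\begin{aligned}
s_*&=f(\pi_{11}+\pi_{00}),\\
d_*&=f(\min\{\pi_{11},\pi_{00}\}),\\
e_*&=\min\big\{1-f(1-\min\{\pi_{10},\pi_{01}\}),\ (1-s_*)/2\big\}.
\end{aligned}\tag{2}
$$

**Theorem 1.** Suppose that Assumptions 1–3 hold.

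(i) The set of possible values of $p^0$ is exactly $\mathcal P$. Every $p\in\mathcal P$ satisfies $l_{zy}\le p_{zy}\le u_{zy}$, where
$$l_{zy}=\max\Big\{a\pi_{zy},\ \frac{\pi_{zy}-\delta}{1-\delta}\Big\},\qquad u_{zy}=\min\{b\pi_{zy},\,1\},$$
and the fraction is read as $0$ when $\delta=1$.

(ii) The sharp lower bound on $\mathrm{COR}_0$ is
$$L(\pi)=\frac{d_*\,(s_*-d_*)}{e_*\,(1-s_*-e_*)}.\tag{3}$$
The sharp upper bound is $1/L(\pi')$, where $\pi'_{zy}=\pi_{1-z,y}$.

(iii) The bound (3) equals the expression of KDWL. That is, put $m=1-l_{11}-l_{00}$ and $n=1-u_{10}-u_{01}$. If $l_{11}+l_{00}+u_{10}+u_{01}\ge1$, then
$$L(\pi)=\frac{l_{11}l_{00}}{t_0(m-t_0)},\qquad t_0=\min\big\{\max\{l_{10},\,m-u_{01},\,m/2\},\ u_{10},\ m-l_{01}\big\}.$$
Otherwise,
$$L(\pi)=\min_{j=1,2}\frac{t_j(n-t_j)}{u_{10}u_{01}},\qquad t_1=\max\{l_{11},\,n-u_{00}\},\quad t_2=\min\{u_{11},\,n-l_{00}\}.$$

Theorem 1 contains Theorem 4 of KDWL. For binary $Z$, $Y$ and $U$ it gives their Theorem 3, and setting $\delta=1$ then gives their Theorem 2. Validity and sharpness are settled by parts (i) and (ii). Part (iii) only translates between the two formulas.

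The idea behind (3) is as follows. A table with diagonal sum $s$, smaller diagonal entry $d$ and smaller off-diagonal entry $e$ has odds ratio $d(s-d)/\{e(1-s-e)\}$. This increases with $s$ and $d$ and decreases with $e$. A set of cells with observed probability $t$ has probability at least $f(t)$ under $p^0$, which forces $s\ge s_*$, $d\ge d_*$ and $e\le e_*$. The increments of $f$ lead to a table with equality in all three.

For example, take $(\pi_{00},\pi_{10},\pi_{01},\pi_{11})=(0.1,0.2,0.3,0.4)$ and $(\delta,\Gamma)=(0.1,5)$. Then $(s_*,d_*,e_*)=(21/46,\,1/14,\,5/23)$, and $L(\pi)=1426/3675\approx0.388$.

## 4. Sensitivity analysis with fewer or more constraints

### 4.1. Unrestricted confounding strength

Dropping Assumption 3 gives Theorem 1 of KDWL. Write $x_+=\max\{x,0\}$, and read a positive number divided by zero as $\infty$.

**Theorem 2.** Under Assumptions 1 and 2, the sharp bounds are
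$$\Big(1-\frac{\delta}{\min\{\pi_{11},\pi_{00}\}}\Big)_+\ \le\ \frac{\mathrm{COR}_0}{\mathrm{OR}(\pi)}\ \le\ 1\Big/\Big(1-\frac{\delta}{\min\{\pi_{10},\pi_{01}\}}\Big)_+ .$$
Each is attained with $U$ binary, $p^1$ a point mass at a cell $(z,y)$ giving the corresponding minimum, and $\mathbb P(U=1\mid\tilde T=1)=\min\{\delta,\pi_{zy}\}$.

### 4.2. Restricted effect heterogeneity

Let $p^{\ne0}$ be the table of $(Z,Y)$ given $U\ne0$ and $\tilde T=1$. Set $p^{\ne0}=p^0$ if this event is null.

**Assumption 4.** $1/\xi\le\mathrm{OR}(p^{\ne0})/\mathrm{COR}_0\le\xi$ for a given $\xi\ge1$.

For binary $U$, this assumption bounds $\mathrm{COR}_1/\mathrm{COR}_0$, by Lemma A1(i) below.

**Theorem 3.** Under Assumptions 1–4, the sharp bounds on $\mathrm{COR}_0$ are the minimum and maximum of $\mathrm{OR}(p)$ over $w\in[0,\delta]$ and tables $p,r$ satisfying
$$\pi=(1-w)p+wr,\qquad p/\Gamma\le r\le\Gamma p,\qquad 1/\xi\le\mathrm{OR}(r)/\mathrm{OR}(p)\le\xi.\tag{4}$$

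Introducing variables for the ratios $p_{zy}/r_{zy}$, and for the products and reciprocals in the odds ratios, turns (4) into the quadratic program in Theorems 5 and 6 of KDWL.

## 5. Conclusion

The sharp bounds for the test-negative design follow from one inequality for sets of cells and the monotonicity of the odds ratio in three summaries. The proof also explains two features of the original formula. The terms $(\pi_{zy}-\delta)/(1-\delta)$ and $1$ in the cell bounds never affect the answer, because the constraints defining $\mathcal P$ imply them. And the two candidates in the second branch need not be compared, because the smaller diagonal cell of $\pi$ is always the one to make as small as possible.

---

# Supplementary Material

## A1. Proofs of theorems

### A1.1. Two lemmas

The first lemma connects causal models with tables.

**Lemma A1.** (i) Under Assumption 1, $\mathrm{COR}_u=\mathrm{OR}(p^u)$ whenever the right side is not $0/0$.

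(ii) Suppose $\pi=(1-w)p+wr$ for tables $p,r$ and some $w\in[0,1]$. Then some model satisfies Assumption 1, reproduces the observed law, and has $U\in\{0,1\}$, $\mathbb P(U=1\mid\tilde T=1)=w$, $p^0=p$ and $p^1=r$.

**Proof.** (i) By Assumption 1,
$$p^u_{zy}\ \propto\ \mathbb P(Z=z\mid U=u)\cdot\mu^u_{zy}\cdot\mathbb P(T=1\mid Y=y,U=u).$$
Each row factor and each column factor occurs once in the numerator of $\mathrm{OR}(p^u)$ and once in its denominator. These factors are nonzero because the ratio is not $0/0$, so they cancel.

(ii) The observed law $\Pi$ of $(Z,Y)$ equals $\kappa\pi$ on $\{0,1\}^2$, for some $\kappa>0$. Replace this block by $\kappa p$ to get a law $\Pi^0$, and by $\kappa r$ to get a law $\Pi^1$. Then $\Pi=(1-w)\Pi^0+w\Pi^1$.

Set $T\equiv1$ and draw $U\sim\mathrm{Bernoulli}(w)$. Given $U=u$, draw $Z,Y(0),\dots,Y(I)$ independently, with $Z$ from the row sums of $\Pi^u$ and $Y(z)$ from its normalized row $z$ (arbitrarily if that row is zero). Assumption 1 holds, and $(Z,Y)$ has law $\Pi^u$ given $U=u$. Finally, $\mathbb P(\tilde T=1\mid U=u)=\kappa$ for both $u$, so conditioning on $\tilde T=1$ leaves the law of $U$ unchanged. ∎

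If $U$ has further levels, we give them total probability zero and the same conditional laws as level $0$.

The second lemma bounds the numerator and the denominator of the odds ratio at once.

**Lemma A2.** For any $0\le a\le1\le b<\infty$, define $\mathcal P,f,s_*,d_*,e_*$ by (1) and (2). Every $p\in\mathcal P$ satisfies
$$p_{11}p_{00}\ge d_*(s_*-d_*),\qquad p_{10}p_{01}\le e_*(1-s_*-e_*).$$
Some $q\in\mathcal P$ with $q_{11}+q_{00}=s_*$ attains both equalities.

**Proof.** Number the diagonal cells $1,2$ and the other cells $3,4$, so that $\pi_1\le\pi_2$ and $\pi_3\ge\pi_4$. Put $h=1-f(1-\pi_4)$, so that $e_*=\min\{h,(1-s_*)/2\}$. The function $f$ is continuous and piecewise linear with slopes in $[a,b]$, and it has $f(0)=0$ and $f(1)=1$.

Let $p\in\mathcal P$. For any set $A$ of cells, $p(A)\ge a\pi(A)$ and $1-p(A)\le b\{1-\pi(A)\}$. Hence
$$p(A)\ge f(\pi(A)).$$
Apply this to $\{1,2\}$, to $\{1\}$ and $\{2\}$, and to $\{1,2,3\}$. We obtain
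$$s:=p_1+p_2\ge s_*,\qquad d:=\min\{p_1,p_2\}\ge d_*,\qquad p_4\le h.$$
Thus $e:=\min\{p_3,p_4\}\le\min\{h,(1-s)/2\}\le e_*$. The function $t\mapsto t(c-t)$ increases for $t\le c/2$, and we have $d\le s/2$ and $e_*\le(1-s_*)/2$. Therefore
$$
\begin{aligned}
p_1p_2&=d(s-d)\ \ge\ d_*(s-d_*)\ \ge\ d_*(s_*-d_*),\\
p_3p_4&=e(1-s-e)\ \le\ e(1-s_*-e)\ \le\ e_*(1-s_*-e_*).
\end{aligned}
$$

For equality, cut $[0,1]$ into consecutive intervals of lengths $\pi_1,\dots,\pi_4$. The increments of $f$ over these intervals are
$$q=(d_*,\ s_*-d_*,\ 1-s_*-h,\ h).$$
They sum to $1$ and satisfy $a\pi\le q\le b\pi$, so $q\in\mathcal P$. If $q_4\le q_3$, then $q_4=e_*$ and we are done. Otherwise
$$a\pi_4\le a\pi_3\le q_3<q_4\le b\pi_4\le b\pi_3 .$$
So we remain in $\mathcal P$ after replacing both $q_3$ and $q_4$ by their average, which is $(1-s_*)/2=e_*$. ∎

### A1.2. Proof of Theorem 1

**Part (i).** The table $\pi$ is the expectation of $p^U$ given $\tilde T=1$. By Assumptions 2 and 3, $p^U$ equals $p^0$ with conditional probability at least $1-\delta$, and always lies between $p^0/\Gamma$ and $\Gamma p^0$. So $p=p^0$ satisfies
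$$(1-\delta+\delta/\Gamma)\,p\ \le\ \pi\ \le\ (1-\delta+\delta\Gamma)\,p,\tag{A1}$$
which says exactly that $p\in\mathcal P$.

Conversely, let $p\in\mathcal P$ and put $r=\{\pi-(1-\delta)p\}/\delta$. (If $\delta=0$, then $p=\pi$ and we take $r=\pi$.) The entries of $r$ sum to $1$, and (A1) gives $p/\Gamma\le r\le\Gamma p$, so $r$ is a table. Lemma A1(ii) with $w=\delta$ now gives a model satisfying Assumptions 1–3 with $p^0=p$. The two additional cell bounds follow from $r_{zy}\le1$ and $p_{zy}\le1$.

**Part (ii).** Tables in $\mathcal P$ are positive, since $a>0$. By part (i) and Lemma A1(i), the possible values of $\mathrm{COR}_0$ are exactly the numbers $\mathrm{OR}(p)$ with $p\in\mathcal P$. By Lemma A2, their minimum is (3). Exchanging exposure levels $0$ and $1$ preserves the assumptions, replaces $\pi$ by $\pi'$ and inverts $\mathrm{COR}_0$. This gives the upper bound.

**Part (iii).** We express the table $q$ of Lemma A2 in terms of $l$ and $u$. Since $a\pi\le l$ and $u\le b\pi$, part (i) shows that $\mathcal P$ consists of all tables between $l$ and $u$. The same inequalities give
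$$s_*=q_{11}+q_{00}\ \ge\ \max\{l_{11}+l_{00},\ 1-u_{10}-u_{01}\}\ \ge\ f(\pi_{11}+\pi_{00})=s_*,$$
so equality holds throughout.

In the first branch the maximum is its first term, so $(q_{11},q_{00})=(l_{11},l_{00})$. The tables in $\mathcal P$ with this diagonal have $(p_{10},p_{01})=(t,m-t)$, where
$$\max\{l_{10},m-u_{01}\}\le t\le\min\{u_{10},m-l_{01}\}.$$
Since $q$ maximizes $p_{10}p_{01}$, the entry $q_{10}$ is the point of this interval nearest to $m/2$. That point is $t_0$.

In the second branch, $(q_{10},q_{01})=(u_{10},u_{01})$. The tables in $\mathcal P$ with these entries have $(p_{11},p_{00})=(t,n-t)$, where $t_1\le t\le t_2$. Since $q$ minimizes $p_{11}p_{00}$, the entry $q_{11}$ is a point of this interval farthest from $n/2$. It is therefore whichever of $t_1,t_2$ gives the smaller product.

In both branches, $L(\pi)=\mathrm{OR}(q)$ is the stated expression. ∎

### A1.3. Proof of Theorem 2

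By exchanging exposure levels, it suffices to treat the lower bound. With the cells numbered as in Lemma A2, the claim is $\mathrm{COR}_0\ge(\pi_1-\delta)_+\pi_2/(\pi_3\pi_4)$. This is trivial if $\delta\ge\pi_1$.

Suppose $\delta<\pi_1$. Assumption 2 gives $(1-\delta)p^0\le\pi$, so Lemma A2 applies to $p^0$ with $a=0$ and $b=1/(1-\delta)$. Here $f(t)=(t-\delta)_+/(1-\delta)$, and the extremal table is
$$q=(\pi_1-\delta,\ \pi_2,\ \pi_3,\ \pi_4)/(1-\delta).$$
In particular $p^0_{11}p^0_{00}>0$, so Lemma A1(i) gives $\mathrm{COR}_0=\mathrm{OR}(p^0)\ge\mathrm{OR}(q)$, as claimed.

For sharpness, apply Lemma A1 with $w=\min\{\delta,\pi_1\}$, with $r$ the point mass at cell $1$, and with $p=(\pi-wr)/(1-w)$. If the hidden tables are required to be positive, the bound is approached by using $(1-\varepsilon)r+\varepsilon\pi$ in place of $r$ and letting $\varepsilon\downarrow0$. ∎

### A1.4. Proof of Theorem 3

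Given a model, take $w=\mathbb P(U\ne0\mid\tilde T=1)$, $p=p^0$ and $r=p^{\ne0}$. Then $w\le\delta$, and the first condition in (4) is the law of total probability. The second holds because $r$ is an average of tables $p^u$. The third is Assumption 4, because $\mathrm{COR}_0=\mathrm{OR}(p)$ by Lemma A1(i).

Conversely, every solution of (4) has $p\ge a\pi>0$ and $r\ge a\pi/\Gamma>0$. Lemma A1 turns it into a model that satisfies Assumptions 1–4 and has $\mathrm{COR}_0=\mathrm{OR}(p)$. The solutions form a compact set, which contains $(w,p,r)=(0,\pi,\pi)$ and on which $\mathrm{OR}(p)$ is continuous. Both extrema are therefore attained. ∎
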